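# Consistency of the exact observed information in analytic scalar mixtures and interval-censored transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many semi-parametric models the maximizer of the likelihood over the nuisance parameter is discrete and lies on the boundary of the parameter set. The standard theory then estimates the efficient information by a second difference of the profile likelihood, with a step of order at least $n^{-1/2}$. We show that no step is needed in two classes of models.

The first consists of mixtures with a scalar mixing variable in a compact interval, a true mixing distribution of infinite support, and a bounded analytic kernel satisfying two inequalities for finite mixtures. Under conditions on the covariates and censoring, it includes random-intercept logistic regression and the Heckman–Singer model with bounded frailty. The second consists of interval-censored transformation models, including the Cox and proportional odds models, with bounded time-independent covariates and a condition on closely spaced inspections.

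Uniformly on shrinking neighbourhoods of the true parameter, the curvature of the profile likelihood converges to the efficient information. So does the observed information obtained by treating the fitted discrete model as parametric. In the mixture case, under identifiability and nonsingular information, the resulting delta-method variance of each analytic linear functional converges to its information bound, finite or infinite.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from the distribution $P_0$ with density $p_0=p_{\theta_0,\eta_0}$ in a semi-parametric model. Here $\theta\in\mathbb R^d$, and $\eta$ ranges over an infinite-dimensional convex set $\mathcal H$. With $\mathbb P_n$ the empirical measure, put

$$\ell_n(\theta,\eta)=\mathbb P_n\log p_{\theta,\eta},\qquad \hat\eta_\theta=\arg\max_{\eta\in\mathcal H}\ell_n(\theta,\eta),\qquad pl_n(\theta)=\ell_n(\theta,\hat\eta_\theta).$$

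If $pl_n$ behaves like a parametric log-likelihood, its curvature should estimate the efficient information $\tilde I$. Computing that curvature requires differentiating the implicit function $\hat\eta_\theta$.

Murphy, Rossini and van der Vaart [12] met this obstacle in the proportional odds model. Hirose [7] took up their problem and differentiated $\hat\eta_\theta$ when it is the fixed point of a smooth contraction. When the information operator is invertible, the inverse of the full observed information matrix can also be justified; see Parner [15]. These arguments do not extend to mixtures or to interval-censored data. There the maximizer is subject to active inequality constraints, and its support changes with $\theta$.

Murphy and van der Vaart [13, 14] avoided differentiation. Given an approximately least favourable submodel and a no-bias condition, they proved consistency of a second difference of $pl_n$ whose step satisfies $h_n\to0$ and $(\sqrt n h_n)^{-1}=O_P(1)$. Cheng and Kosorok [2] obtained rates, but their remainder bound does not vanish with the step. Zeng, Mao and Lin [19] use a step of order $n^{-1/2}$ for interval-censored regression. Huang, Zhang and Hua [9] study least squares and sieve estimators of the information.

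A simpler method has long been used in practice. One describes the discrete estimate $\hat\eta_\theta$ by a finite vector $\gamma$, such as its jumps or its weights and support points. One then computes minus the Hessian, $\mathbf H$, of $\ell_n$ in $(\theta,\gamma)$, and uses

$$\hat I_n(\theta)=\mathbf H_{\theta\theta}-\mathbf H_{\theta\gamma}\mathbf H_{\gamma\gamma}^{-1}\mathbf H_{\gamma\theta}.\tag{1.1}$$

We call this the *exact observed information*. See Finkelstein [3] for interval censoring, and Heckman and Singer [6] and Follmann and Lambert [4] for mixtures. Gaure, Røed and Zhang [5] support the method by simulation. We know of no published proof for these models when the true nuisance parameter is not finitely supported.

Let $N_n=\{\theta:|\theta-\theta_0|<\delta_n\}$. Under the assumptions of Section 2, we prove that $pl_n$ is continuously differentiable on $N_n$ with probability tending to one, and that

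$$\sup_{\theta\ne\theta'\in N_n}\frac{|\nabla pl_n(\theta')-\nabla pl_n(\theta)+\tilde I(\theta'-\theta)|}{|\theta'-\theta|}\xrightarrow{P}0,\tag{1.2}$$

$$\sup_{\theta\in N_n}\|\hat I_n(\theta)-\tilde I\|\xrightarrow{P}0.\tag{1.3}$$

The radius is any $\delta_n\to0$ for interval censoring, and $\delta_n=n^{-1/2}(\log n)^A$ with any fixed $A>0$ for mixtures. We also show that the derivative of the fitted model in $\theta$ converges to the least favourable one. No no-bias condition or smoothness of a least favourable direction is assumed. The results concern information and standard errors; we do not prove asymptotic normality of the estimator.

The main idea is that the second derivative of $\ell_n$ need only be controlled on differences of two maximizers. These have few atoms or few jumps, and such directions cannot fit the sampling noise.

Several ingredients come from earlier work. The upper bound on the curvature uses submodels through the estimator, as in [13, 14]. The deterministic argument follows the pattern of perturbation analysis in Bonnans and Shapiro [1]. Bounding the number of atoms by counting zeros of an analytic function is an idea of Polyanskiy and Wu [17]; we combine it with a probabilistic lower bound on that function. Polyanskiy and Sellke [16] prove generic local smoothness in the data of the Gaussian mixture estimator, which is a different question from the limit of its derivative.

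Section 2 describes the models, and Section 3 gives the general theorem. Sections 4 and 5 apply it to the two examples. Section 6 treats standard errors. Throughout, $c$ and $C$ are positive constants that may change from line to line, and "w.h.p." means with probability tending to one.

## 2. Examples

### 2.1. Example 1 (transformation model with interval censoring)

A failure time $T$ satisfies

$$P(T\le t\mid Z)=F(\alpha(t)+\theta^TZ),$$

where $F$ is known and $\alpha$ is nondecreasing. A subject is inspected at times $U_1<\dots<U_K$. The number $K\ge1$ and the times are independent of $T$ given $Z$. We observe $Z$ and the interval $(L,R]$ between consecutive inspections that contains $T$.

We assume that $\alpha_0$ is finite and strictly increasing on the range of the inspection times. The likelihood depends only on the order of these times, so we choose the time scale to make $\alpha_0(t)=t$. Put $U_0=-\infty$, $U_{K+1}=\infty$ and $\alpha(\pm\infty)=\pm\infty$. Then

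$$\ell_n(\theta,\alpha)=\mathbb P_n\,\rho(\alpha(L)+\theta^TZ,\ \alpha(R)+\theta^TZ),\qquad \rho(a,b)=\log\{F(b)-F(a)\}.$$

Define the measures $\mu=E\sum_{j=1}^K\delta_{U_j}$ and $\mu_2=E\sum_{j=1}^{K-1}\delta_{(U_j,U_{j+1})}$. We assume:

**(I1)** $F$ has a density $f=e^{-\varphi}$ with $\varphi\in C^2(\mathbb R)$, $\varphi''>0$ and $|\varphi'|+\varphi''\le C(1+|\varphi|)$.

**(I2)** $|Z|\le B$ and $EK<\infty$.

**(I3)** One of the following holds.

- (a) $\int_{[-M,M]^2}(t-s)^{-1}\,d\mu_2(s,t)<\infty$ for every $M$.
- (b) $\mu$ is absolutely continuous and concentrated on a compact interval $[\tau_0,\tau_1]$. For some $r_0>0$, $\mu_2$ has a density bounded away from $0$ and $\infty$ on $\{\tau_0\le s<t\le\tau_1,\ t-s<r_0\}$.

Condition (I1) holds for the Cox, proportional odds and probit models. Condition (I3)(a) covers current status data and all schemes with separated inspections, including schemes with atoms. Condition (I3)(b) is the usual non-separated case.

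A maximizer equals $-\infty$ at endpoints below $\min R_i$, and $+\infty$ at endpoints above $\max L_i$. Let $t_1<\dots<t_m$ be the remaining distinct endpoints; w.h.p. there is at least one. We regard $\alpha$ as a nondecreasing vector indexed by these points. A maximizer exists in $[-\infty,\infty]^m$ by compactness, and it is finite because its likelihood is positive.

In (1.1), $\gamma$ consists of the distinct values of this vector, with ties preserved. A difference of two vectors is identified with the step function that takes its $j$th value on $[t_j,t_{j+1})$, continued as a constant at both ends.

### 2.2. Example 2 (a covariate that is missing for every subject)

Let $S$ be a compact interval, and let $\Theta$ be compact and convex with $\theta_0$ in its interior. For $\theta\in\Theta$ and $s\in S$, let $f_\theta(\cdot\mid s)$ be a density with respect to a probability measure $\nu$. The model is

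$$p_{\theta,G}(x)=\int_S f_\theta(x\mid s)\,dG(s),$$

where $G$ is any probability measure on $S$. We use the same notation $p_{\theta,\Delta}$ for a signed measure $\Delta$. Dots denote derivatives in $\theta$, and $\|\cdot\|_2$ is the norm of $L_2(\nu)$. Let $\mathcal M_k$ be the set of signed measures supported on at most $k$ points of $S$. We assume:

**(M1)** $f_\theta(x\mid s)$ and its $\theta$-derivatives up to order three are holomorphic in $s$ on a fixed complex neighbourhood of $S$, and bounded uniformly in $(\theta,x,s)$. Also $\inf p_0>0$.

**(M2)** $G_0$ has infinite support, and it is the only $G$ with $p_{\theta_0,G}=p_0$.

**(M3)** There is a $C$ such that, for all $k\ge1$, $\Delta\in\mathcal M_k$ and $|\theta-\theta_0|\le(Ck^C)^{-1}$,

$$\max_{0\le j<k}\Big|\int s^j\,d\Delta\Big|\le e^{Ck^C}\|p_{\theta_0,\Delta}\|_2,\qquad \|p_{\theta,\Delta}\|_\infty+\|\dot p_{\theta,\Delta}\|_\infty\le Ck^C\|p_{\theta_0,\Delta}\|_2 .$$

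In (1.1), $\gamma$ consists of all weights but one, together with the support points interior to $S$.

Call a finite measure *thick* if its support $W$ is compact and convex with nonempty interior, and every ball of radius $r\le1$ centred in $W$ has mass at least $cr^C$. Appendix B verifies (M1)–(M3) in the following two models whenever $G_0$ has infinite support.

*Random-intercept logistic regression.* Given bounded covariates $Z_1,\dots,Z_m$ and an independent $s\in S=[0,1]$, the binary responses $Y_1,\dots,Y_m$ are independent with odds $e^{\theta^TZ_j}s/(1-s)$. The intercept is therefore unrestricted. We assume that the law of $(\theta_0^TZ_1,\dots,\theta_0^TZ_m)$ is thick.

*The Heckman–Singer model.* Given a covariate $Z$, a bounded censoring time $T_c$ and an independent frailty $s\in S\subset[0,\infty)$, the duration has hazard $s\lambda_\theta(t,Z)$. The function $\lambda_\theta$ is bounded away from zero, and it and its first three $\theta$-derivatives are bounded. Let $\Lambda_\theta$ be its integral in $t$, and let $\bar w>0$ be the essential supremum of $\Lambda_{\theta_0}(T_c,Z)$. We assume that $P\{\Lambda_{\theta_0}(T_c,Z)>\bar w-r\}\ge cr^C$ for small $r>0$.

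*Note on the fixed-point equation.* The maximizer satisfies $dG=\mathbb P_n\{f_\theta(\cdot\mid s)/p_{\theta,G}\}\,dG$. The population version of this map has, at the truth, a derivative on $L_2(G_0)$ equal to the identity minus a compact operator. Thus it is not a contraction, and the inverse operator in the formulas of [7] is not bounded.

## 3. Main results

This section is deterministic. Let $\mathcal H$ be a convex subset of a normed space $\mathcal B$, and let $N\subset\mathbb R^d$ be an open ball. Suppose that $\eta_\theta$ maximizes $\ell(\theta,\cdot)$ over $\mathcal H$ and is continuous in $\theta\in N$. Suppose also that $\ell$ extends to a twice continuously Fréchet differentiable function on an open subset of $\mathbb R^d\times\mathcal B$ containing all points $(\theta,\eta_\theta)$. Put $pl(\theta)=\ell(\theta,\eta_\theta)$ and

$$J_\theta(e,\Delta)=-\frac{d^2}{dt^2}\Big|_{t=0}\ell(\theta+te,\eta_\theta+t\Delta).$$

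Let $\mathcal C\subset\mathcal B$ contain all differences $\eta_{\theta'}-\eta_\theta$ and be closed under multiplication by real numbers. It need not be a linear space.

**Theorem 3.1.** *Let $I$ be a symmetric matrix and $\varepsilon>0$. Suppose that the following hold for every $\theta\in N$ and every unit vector $e$.*

**(A1)** *There is $c_\theta>0$ such that $J_\theta(0,\Delta)\ge c_\theta\|\Delta\|^2$ for all $\Delta\in\mathcal C$.*

**(A2)** *There is $\Delta_e$ such that $\eta_\theta+t\Delta_e\in\mathcal H$ for small $|t|$, and $J_\theta(e,\Delta_e)\le e^TIe+\varepsilon$.*

**(A3)** *$J_\theta(e,\Delta)\ge e^TIe-\varepsilon$ for all $\Delta\in\mathcal C$.*

*Then:*

*(a) At each $\theta\in N$, $\|\eta_{\theta+h}-\eta_\theta\|=O(|h|)$ as $h\to0$, and for unit $e$,*

$$\limsup_{t\to0}J_\theta\big(e,(\eta_{\theta+te}-\eta_\theta)/t\big)\le e^TIe+\varepsilon .$$

*(b) The function $pl$ is continuously differentiable, and*

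$$|\nabla pl(\theta')-\nabla pl(\theta)+I(\theta'-\theta)|\le\varepsilon|\theta'-\theta|\qquad(\theta,\theta'\in N).$$

*(c) Fix $\theta$. Let $\gamma\mapsto\eta(\gamma)\in\mathcal H\cap(\eta_\theta+\mathcal C)$ be a $C^2$ map near $0\in\mathbb R^m$, with $\eta(0)=\eta_\theta$ and $\eta'(0)$ injective. Suppose that for each unit $e$ some $g$ satisfies $\eta(tg)=\eta_\theta+t\Delta_e$ for small $|t|$. Let $\mathbf H$ be minus the Hessian of $\ell(\cdot,\eta(\cdot))$ at $(\theta,0)$. Then $\mathbf H_{\gamma\gamma}$ is positive definite, and the Schur complement (1.1) is within $\varepsilon$ of $I$ in operator norm.*

*Note on (A1).* The constant $c_\theta$ does not appear in the bounds involving $\varepsilon$. It may therefore tend to zero arbitrarily fast with $n$, which is what permits ill-posed models.

### 3.1. Proof of Theorem 3.1

*Stability of the maximizer.* Put $v(\theta)=\partial_\theta\ell(\theta,\eta_\theta)$ and $\Delta=\eta_{\theta+h}-\eta_\theta$. Optimality and convexity give $\partial_\eta\ell(\theta,\eta_\theta)[\Delta]\le0$. By Taylor's formula,

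$$pl(\theta+h)-pl(\theta)-h^Tv(\theta)\le-\tfrac12J_\theta(h,\Delta)+o(|h|^2+\|\Delta\|^2).\tag{3.1}$$

The left side is at least $-C|h|^2$, because $pl(\theta+h)\ge\ell(\theta+h,\eta_\theta)$. By (A1), $J_\theta(h,\Delta)\ge\frac12c_\theta\|\Delta\|^2-C|h|^2$. Hence $\|\Delta\|=O(|h|)$.

Both $\Delta_e$ and $-\Delta_e$ are feasible directions, so $\partial_\eta\ell[\Delta_e]=0$. Therefore

$$pl(\theta+te)-pl(\theta)-te^Tv(\theta)\ge-\tfrac12t^2(e^TIe+\varepsilon)+o(t^2).\tag{3.2}$$

Comparing (3.1) with (3.2) proves (a).

*Curvature.* By (3.1), (3.2) and (A3),

$$\big|pl(\theta+te)-pl(\theta)-te^Tv(\theta)+\tfrac12t^2e^TIe\big|\le\tfrac12\varepsilon t^2+o(t^2).$$

Since $v$ is continuous, $pl$ is $C^1$ with gradient $v$.

Let $u(\theta)=pl(\theta)+\frac12\theta^TI\theta$ and $\varepsilon'>\varepsilon$. Along any line, each of the functions $\frac12\varepsilon'|\theta|^2\pm u$ has a positive lower symmetric second derivative at every point. After subtraction of an affine function it has no interior maximum, so it is convex. Mollifications of $u$ thus have Hessians of norm at most $\varepsilon'$. Letting $\varepsilon'\downarrow\varepsilon$ shows that $\nabla u$ is $\varepsilon$-Lipschitz, which is (b).

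*Finite parametrizations.* The function $t\mapsto\partial_\eta\ell(\theta,\eta_\theta)[\eta(tg)-\eta_\theta]$ has a maximum at $0$. Its second derivative there is nonpositive, and so the quadratic form of $\mathbf H$ satisfies

$$\mathbf H(e,g)\ge J_\theta(e,\eta'(0)g).\tag{3.3}$$

Equality holds when $t\mapsto\eta(tg)$ is affine. The vector $\eta'(0)g$ is in the closure of $\mathcal C$, to which (A1) and (A3) extend by continuity. Thus $\mathbf H_{\gamma\gamma}$ is positive definite. By (A2) and (A3), $\min_g\mathbf H(e,g)$ is within $\varepsilon$ of $e^TIe$ for unit $e$. This minimum is the quadratic form of the Schur complement. ∎

## 4. Example 1 continued

We first compute the second derivative. Write $\rho_a,\rho_b$ for the partial derivatives of $\rho$, and put $p=F(b)-F(a)$. Let $E_{a,b}$ denote expectation under $f$ conditioned on $(a,b]$. Minus the Hessian of $\rho$ is the quadratic form

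$$Q_{a,b}(v,w)=\kappa(w-v)^2+q_av^2+q_bw^2,\tag{4.1}$$

where

$$\kappa=\frac{f(a)f(b)}{p^2},\qquad q_a=\frac{f(a)}{p}\{E_{a,b}\varphi'-\varphi'(a)\},\qquad q_b=\frac{f(b)}p\{\varphi'(b)-E_{a,b}\varphi'\}.$$

Each $q$ is positive at a finite endpoint. At an infinite endpoint, that $q$ and $\kappa$ are zero. We have

$$\kappa(b-a)^2\le1\quad(a,b\text{ finite}),\qquad q_a+q_b+|\rho_a+\rho_b|\le C(1-\rho).\tag{4.2}$$

The first bound holds because log-concavity gives $p\ge(b-a)\sqrt{f(a)f(b)}$. For the second, note that

$$q_a+q_b=E_{a,b}\varphi''-\operatorname{Var}_{a,b}\varphi',\qquad \rho_a+\rho_b=-E_{a,b}\varphi'.$$

Now use (I1), the fact that $\varphi$ is bounded below, and Jensen's inequality in the form $E_{a,b}\varphi\le2\log(p^{-1}\int e^{-\varphi/2})$.

Let $\rho_0,Q_0$ be the values at $(a_0,b_0)=(L+\theta_0^TZ,R+\theta_0^TZ)$. Then $E(-\rho_0)\le E\log(K+1)<\infty$. Define

$$\mathcal E_e(h)=E\,Q_0\big(e^TZ+h(L),\ e^TZ+h(R)\big).$$

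For bounded Lipschitz $h$, this is the Fisher information of the submodel $(\theta_0+te,\alpha_0+th)$, by the information identity for multinomial distributions. The efficient information $e^T\tilde Ie$ is the infimum over such $h$.

Appendix A shows that this infimum equals the minimum over all measurable $h$. The minimum is attained at $e^Th^*$ for a vector function $h^*$ with $|h^*|\le B$, the least favourable direction.

**Theorem 4.1.** *Assume (I1)–(I3), and let $\delta_n\to0$. Then w.h.p. $pl_n$ is continuously differentiable on $N_n$, the limits (1.2) and (1.3) hold, and*

$$\sup_{\theta\ne\theta'\in N_n}\frac{\|\hat\alpha_{\theta'}-\hat\alpha_\theta-(\theta'-\theta)^Th^*\|_{L_2(\mu)}}{|\theta'-\theta|}\xrightarrow P0.\tag{4.3}$$

We prove three lemmas and then verify (A1)–(A3).

**Lemma 4.2.** *The maximizer is unique, and $\max_j|\hat\alpha_{\theta'}(t_j)-\hat\alpha_\theta(t_j)|\le B|\theta'-\theta|$.*

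*Proof.* Let $\alpha,\alpha'$ be maximizers at $\theta,\theta'$, and put $D=(\alpha'-\alpha-B|\theta'-\theta|)_+$. Both $\alpha+D$ and $\alpha'-D$ are nondecreasing. Optimality gives

$$0\le\{\partial_\alpha\ell_n(\theta',\alpha')-\partial_\alpha\ell_n(\theta,\alpha)\}[D].$$

Put $v=\alpha'-\alpha+(\theta'-\theta)^TZ$. By (4.1), the right side equals

$$-\mathbb P_n\big[\bar\kappa\{v(R)-v(L)\}\{D(R)-D(L)\}+\bar q_av(L)D(L)+\bar q_bv(R)D(R)\big],$$

where bars denote averages along the segment between the two parameter points. The first product is nonnegative, and $vD\ge D^2$. Hence $D=0$. Exchanging the two maximizers gives the bound, and $\theta'=\theta$ gives uniqueness. ∎

Write $\hat a_\theta,\hat b_\theta,\hat\rho_\theta$ for the fitted values. We say that $\hat\xi_\theta\to\xi$ *in empirical measure* if

$$\mathbb P_n\min\Big(1,\sup_{\theta\in N_n}|\hat\xi_\theta-\xi|\Big)\xrightarrow P0.$$

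This property is preserved by continuous functions.

**Lemma 4.3.** *At finite endpoints, $\hat a_\theta\to a_0$ and $\hat b_\theta\to b_0$ in empirical measure. Also $\sup_{\theta\in N_n}\mathbb P_n|\hat\rho_\theta-\rho_0|\xrightarrow P0$.*

*Proof.* Consider $g_\alpha=\log\{(p_{\theta_0,\alpha}+p_0)/(2p_0)\}$ for nondecreasing $\alpha:\mathbb R\to[-\infty,\infty]$. A continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli if it has an integrable envelope [18]. This applies here, since bounded monotone functions form such a class and $|g_\alpha|\le\log2-\rho_0$.

For a monotone extension $\hat\alpha$ of $\hat\alpha_{\theta_0}$, concavity of the logarithm gives $\mathbb P_ng_{\hat\alpha}\ge0$. Hence $P_0g_{\hat\alpha}\ge-o_P(1)$. Pinsker's inequality, applied given the inspection times and $Z$, yields

$$P_0\max_j|F(\hat\alpha(U_j)+\theta_0^TZ)-F(U_j+\theta_0^TZ)|\xrightarrow P0.$$

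Thus $P_0|\arctan\hat\alpha(L)-\arctan L|\xrightarrow P0$, and similarly for $R$. The Glivenko–Cantelli property replaces $P_0$ by $\mathbb P_n$. Lemma 4.2 then gives the first assertion.

By (4.2) and Gronwall's inequality, $1-\rho(a+z,b+z)\le e^{C|z|}\{1-\rho(a,b)\}$. Therefore, uniformly on $N_n$,

$$\mathbb P_n\hat\rho_\theta\ge\ell_n(\theta,\alpha_0)\ge\mathbb P_n\rho_0-o_P(1).$$

Finally, $(\hat\rho_\theta-\rho_0)_+$ is at most $-\rho_0$ and tends to zero in empirical measure. Together these facts prove the second assertion. ∎

**Lemma 4.4.** *There is a deterministic sequence $k_n=o(n)$ such that, w.h.p., every $\hat\alpha_\theta$ with $\theta\in N_n$ takes at most $k_n$ values.*

*Proof.* Give each finite left endpoint the mark $r=\rho_a(a_0,b_0)$, and each finite right endpoint the mark $r=\rho_b(a_0,b_0)$. Marks are nonzero. Given the inspection times and $Z$, the time $U_j$ contributes an expected mark $f(U_j+\theta_0^TZ)$ as a right endpoint, and its negative as a left endpoint. So marks are integrable and have conditional mean zero given the time.

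Let $\hat r$ be the marks computed at the fitted values, and let $\Sigma(t)$ be their sum over endpoints at times at most $t$. Lowering $\alpha$ on $(-\infty,t]$ is feasible, so $\Sigma(t)\ge0$. If $\hat\alpha_\theta(t_j)<\hat\alpha_\theta(t_{j+1})$, raising it on $(-\infty,t_j]$ is also feasible, so $\Sigma(t_j)=0$. A jump after $t_j$ therefore forces

$$\Sigma(t)-\Sigma(t_j)\ge0\qquad(t>t_j).\tag{4.4}$$

Let $\bar\mu$ be the intensity measure of the finite endpoints of one subject. Call an endpoint *simple* if its time is not an atom of $\bar\mu$. Almost surely, no other endpoint shares its time. The expected number of atoms occurring in the sample is at most $\sum_t\min(1,n\bar\mu\{t\})=o(n)$. It suffices to count jumps after simple endpoints.

Fix $M$. Call a simple endpoint *blocked* if the next $M$ endpoints are simple and some partial sum of their true marks is below $-1$. By Lemma 4.3, all but $o_P(n)$ endpoints satisfy $\sup_\theta|\hat r-r|\le1/M$. By (4.4), only $o_P(n)$ blocked endpoints are followed by a jump for some $\theta\in N_n$.

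It remains to count the simple endpoints that are not blocked. Give an endpoint at time $t$ the position

$$u=\bar\mu(-\infty,t)+\xi\,\bar\mu\{t\},$$

where the $\xi$ are independent and uniform on $[0,1]$. Positions have Lebesgue intensity on $[0,\bar\mu(\mathbb R)]$. Add two coordinates to the mark: the indicator of being simple, and the distance in position to the subject's other finite endpoint (one if there is none). This distance is almost surely positive.

Let $\pi_u$ be the conditional law of the enlarged mark. Lebesgue's differentiation theorem gives $\epsilon^{-1}\int_u^{u+\epsilon}\pi_v\,dv\to\pi_u$ weakly as $\epsilon\downarrow0$, for almost every $u$. At such a $u$, the probability that a subject has two endpoints in $(u,u+x/n]$ is $o(1/n)$ for each fixed $x$.

Condition on one subject having an endpoint at $u$. The endpoints of the other subjects to the right of $u$, rescaled by $n$, converge to a unit Poisson process with independent $\pi_u$ marks. This is the Poisson limit theorem for superpositions of independent point processes [10, Chapter 16]. The other endpoint of the conditioning subject lies outside each such window with probability tending to one.

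By dominated convergence, the expected number of unblocked simple endpoints, divided by $n$, has upper limit at most

$$\int_{\text{simple positions}}\pi_u^{\otimes M}\Big\{\min_{j\le M}(r_1+\dots+r_j)\ge-1\Big\}\,du .$$

A nondegenerate random walk with mean zero has lower limit $-\infty$. The integral thus tends to zero as $M\to\infty$. The largest number of jumps is therefore $o_P(n)$, which gives the required $k_n$. ∎

We now prove Theorem 4.1. Take $\mathcal B=\mathbb R^m$, and let $\mathcal C$ be the set of vectors with at most $2k_n$ constant pieces. Lemma 4.2 gives continuity of the maximizer. Fix $\varepsilon>0$.

*Verification of condition (A1).* Each $t_j$ is an endpoint of some observation, and the corresponding $q$ is positive. So $J_\theta(0,\cdot)$ is positive definite.

*Verification of condition (A2).* By Lemma A.1, there is a bounded Lipschitz vector function $\psi$ with $\mathcal E_e(e^T\psi)\le e^T\tilde Ie+\varepsilon/2$ for all unit $e$. Take $\Delta_e=e^T\psi\circ\hat\alpha_\theta$. It is feasible in both directions and preserves ties.

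By (4.2), the integrand of $J_\theta(e,\Delta_e)$ is at most $C(1-\hat\rho_\theta)$. Lemma 4.3 now gives $J_\theta(e,\Delta_e)\to\mathcal E_e(e^T\psi)$ in probability, uniformly in $\theta$ and $e$.

*Verification of condition (A3).* Let $\mathcal E^M_e$ be $\mathcal E_e$ with the three coefficients in (4.1) truncated at $M$. By Lemma A.1, we can fix $M\ge1$ such that

$$\inf_{|h|\le B}\mathcal E^M_e(h)\ge e^T\tilde Ie-\varepsilon/2\qquad(|e|=1).\tag{4.5}$$

Clipping $h$ to $[-B,B]$ does not increase any term of $J_\theta(e,h)$ and preserves $\mathcal C$. So we may assume $|h|\le B$. Truncating the fitted coefficients at $M$ lowers $J_\theta(e,h)$. By Lemma 4.3, replacing them by the truncated true coefficients changes the result by $o_P(1)$, uniformly in $\theta$, $e$ and $h$.

We can also replace $\mathbb P_n$ by $P_0$ uniformly. To see this, round $e$ and the values of $h$ to a grid of mesh $\epsilon$, at a cost $CM\epsilon$. On the at most $2n$ endpoints, the rounded step functions have at most $(C_\epsilon n/k_n)^{2k_n}=e^{o(n)}$ patterns. Symmetrization and Hoeffding's inequality show that the uniform error for this class is $o_P(1)$. Then let $\epsilon\downarrow0$. We conclude that

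$$J_\theta(e,h)\ge\mathcal E_e^M(h)-o_P(1),\tag{4.6}$$

uniformly over $\theta\in N_n$, unit $e$ and $h\in\mathcal C$ with $|h|\le B$. Together with (4.5), this gives (A3) w.h.p.

Theorem 3.1 now yields (1.2) and (1.3), since the parametrization by distinct values is linear and contains the directions $\Delta_e$.

*Convergence of the derivative.* By Lemma 4.2, $h_t=(\hat\alpha_{\theta+te}-\hat\alpha_\theta)/t$ is bounded by $B$. Theorem 3.1(a) and (4.6) give $\limsup_{t\to0}\mathcal E_e^M(h_t)\le e^T\tilde Ie+2\varepsilon$, w.h.p. for all $\theta$ and $e$. Also $\mathcal E_e^M(e^Th^*)\le e^T\tilde Ie$. The parallelogram identity and (4.5) give

$$\limsup_{t\to0}\mathcal E^1_0(h_t-e^Th^*)\le6\varepsilon .$$

There is a fixed function $\omega>0$ with $\mathcal E_0^1(h)\ge\int h^2\omega\,d\mu$. Since $|h_t-e^Th^*|\le2B$, its $L_2(\mu)$ norm has an upper limit bounded by a deterministic quantity that tends to zero with $\varepsilon$. Integration along the segment from $\theta$ to $\theta'$ proves (4.3). ∎

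## 5. Example 2 continued

Define the score in the direction $(e,\Delta)$ by

$$\sigma(e,\Delta)=(e^T\dot p_{\theta_0,G_0}+p_{\theta_0,\Delta})/p_0 .$$

The nuisance tangent space is the closure in $L_2(P_0)$ of the functions $\sigma(0,hG_0)$, with $h$ continuous and $\int h\,dG_0=0$. The efficient score $\tilde\ell$ is the residual of $\dot p_{\theta_0,G_0}/p_0$ after projection on this space, and $\tilde I=P_0\tilde\ell\tilde\ell^T$.

**Theorem 5.1.** *Assume (M1)–(M3), and let $\delta_n=n^{-1/2}(\log n)^A$ for a fixed $A>0$. There is $A'$ such that, w.h.p., the maximizer $\hat G_\theta$ is unique and has at most $(\log n)^{A'}$ atoms for every $\theta\in N_n$, and $pl_n$ is continuously differentiable on $N_n$. The limits (1.2) and (1.3) hold. With $\hat p_\theta=p_{\theta,\hat G_\theta}$,*

$$\sup_{\theta\ne\theta'\in N_n}\frac{\|\log\hat p_{\theta'}-\log\hat p_\theta-(\theta'-\theta)^T\tilde\ell\|_2}{|\theta'-\theta|}\xrightarrow P0.\tag{5.1}$$

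In this section $\mathsf L$ denotes a quantity $C(\log n)^C$ that may change from line to line.

*The norm.* Let $T_j$ be the Chebyshev polynomials of $S$. By (M1), there is $\varrho<1$ such that the Chebyshev coefficients of $f_\theta(x\mid\cdot)$ and of its first three $\theta$-derivatives are uniformly $O(\varrho^{2j})$. Let $\mathcal B$ be the completion of the signed measures under

$$\|\Delta\|_*=\sup_j\varrho^j\Big|\int T_j\,d\Delta\Big|.$$

Then $p_{\theta,\Delta}$ and those derivatives are bounded by $C\|\Delta\|_*$. In particular, $\ell_n$ is $C^2$ wherever the fitted values are positive. Weak convergence of probability measures implies convergence in this norm.

If $g$ is holomorphic and bounded by one on a fixed neighbourhood of $S$, then

$$\Big|\int g\,d\Delta\Big|\le C^k\max_{j<k}\Big|\int s^j\,d\Delta\Big|\qquad(\Delta\in\mathcal M_k).\tag{5.2}$$

Indeed, we may replace $g$ by its Newton interpolation polynomial at the atoms. Cauchy's estimate bounds the divided difference of order $j$ by $C^j$, however close together the atoms are. Applying (5.2) to $\varrho^jT_j$ and using (M3), we obtain

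$$\|\Delta\|_*\le e^{Ck^C}\|p_{\theta_0,\Delta}\|_2\qquad(\Delta\in\mathcal M_k).\tag{5.3}$$

*A uniform bound.* Suppose a deterministic class of functions is bounded by $\mathsf L$ and has a uniform $1/n$-net of size $e^{\mathsf L}$. Bernstein's inequality and a union bound show that, w.h.p., every $g$ in the class satisfies

$$|(\mathbb P_n-P_0)g|\le\mathsf L\,(n^{-1/2}\|g\|_2+n^{-1}).\tag{5.4}$$

Truncating the Chebyshev series shows that the triples $(p_{\theta,\Delta},\dot p_{\theta,\Delta},\ddot p_{\theta,\Delta})$ with $\theta\in\Theta$ and $\|\Delta\|_*\le R$ have uniform $\epsilon$-entropy at most $C\log^2(R/\epsilon)$, for $R/\epsilon\ge2$.

By (5.3) and (M3), the bound (5.4) therefore applies to smooth combinations of the following functions, provided denominators stay away from zero:

- $p_{\theta,G}$, $\dot p_{\theta,G}$ and $\ddot p_{\theta,G}$, for $\theta\in\Theta$ and probability measures $G$;
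- $p_{\theta,\Delta}$ and $\dot p_{\theta,\Delta}$, for $\theta\in N_n$ and $\Delta\in\mathcal M_k$ with $k\le\mathsf L$ and $\|p_{\theta_0,\Delta}\|_2\le C$.

Until uniqueness is proved, $\hat G_\theta$ denotes any maximizer. One exists by weak compactness.

**Lemma 5.2.** *There is $\epsilon_n=\mathsf Ln^{-1/2}\ge\delta_n$ such that, w.h.p., $\|\hat p_\theta-p_0\|_2\le\epsilon_n$ for all $\theta\in N_n$. On this event, $\hat G_\theta\to G_0$ weakly and $\|\hat p_\theta-p_0\|_\infty\to0$, uniformly in $\theta$.*

*Proof.* Put $g=\log\{(\hat p_\theta+p_0)/(2p_0)\}$. Then $|g|\le C|\hat p_\theta-p_0|$. The Hellinger bound for the Kullback–Leibler divergence gives $P_0g\le-c\|\hat p_\theta-p_0\|_2^2$. By concavity, optimality and (5.4),

$$\mathbb P_ng\ge\tfrac12\mathbb P_n\log(p_{\theta,G_0}/p_0)\ge-\mathsf L/n .$$

Applying (5.4) to $g$ gives the rate. The rest follows from weak compactness and (M2). ∎

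**Lemma 5.3.** *W.h.p., every maximizer $\hat G_\theta$ with $\theta\in N_n$ has at most $k_n=\mathsf L$ support points.*

*Proof.* Put $D(s)=\mathbb P_n\{f_\theta(\cdot\mid s)/\hat p_\theta\}$. Optimality gives $D\le1$ on $S$. Since $\int D\,d\hat G_\theta=1$, we have $D=1$ on the support [11]. The function $D-1$ is holomorphic and bounded by $C$ on a fixed ellipse around $S$. If the support contains $k$ points, map the ellipse to the unit disc and divide by the $k$ corresponding Blaschke factors. This gives

$$\sup_S|D-1|\le Ce^{-ck}.\tag{5.5}$$

We show that sampling noise prevents $D-1$ from being so small.

Let $l=\lceil C_1n\epsilon_n^2\rceil$, where $C_1$ is chosen below. Consider signed measures of total mass zero on $l+1$ equally spaced points of $S$. Lagrange interpolation and (M3) give

$$\|\Delta\|_{TV}\le e^{Cl^C}\|p_{\theta_0,\Delta}\|_2\tag{5.6}$$

on this $l$-dimensional space. We can therefore choose a deterministic basis $\Delta_1,\dots,\Delta_l$ for which the functions $\phi_j=p_{\theta_0,\Delta_j}/p_0$ are orthonormal in $L_2(P_0)$. They have mean zero and are bounded by $\mathsf L$.

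Put $Y=(\mathbb P_n\phi_j)_{j\le l}$. The variable $n|Y|^2$ has mean $l$ and variance at most $2l+\mathsf L/n$. As $l\to\infty$, we have $|Y|\ge\sqrt{l/(2n)}$ w.h.p. Take $\Delta=\sum_jY_j\Delta_j/|Y|$. Then

$$\int(D-1)\,d\Delta=|Y|+\mathbb P_ng,\qquad g=\frac{p_{\theta,\Delta}}{\hat p_\theta}-\frac{p_{\theta_0,\Delta}}{p_0}.$$

By (M3), $\|p_{\theta,\Delta}-p_{\theta_0,\Delta}\|_\infty\le\mathsf L\delta_n\to0$. So for large $n$, $\|p_{\theta,\Delta}\|_2$ is bounded by a constant that does not depend on $C_1$. Both $p_{\theta,\Delta}$ and $p_{\theta_0,\Delta}$ integrate to zero, and hence

$$|P_0g|=\Big|\int p_{\theta,\Delta}\frac{p_0-\hat p_\theta}{\hat p_\theta}\,d\nu\Big|\le C_0\epsilon_n,$$

with $C_0$ independent of $C_1$. Also $\|g\|_2\le\mathsf L\epsilon_n$, so (5.4) gives $|(\mathbb P_n-P_0)g|\le\mathsf L/n$.

Choose $C_1=2(C_0+2)^2$. Then $\int(D-1)\,d\Delta\ge\epsilon_n$, w.h.p. for all $\theta\in N_n$ and all maximizers. With (5.5) and (5.6), this gives $\epsilon_n\le C\exp(Cl^C-ck)$. Thus $k\le\mathsf L$. ∎

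Take $\mathcal C=\{\Delta\in\mathcal M_{2k_n}:\Delta(S)=0\}$.

**Lemma 5.4.** *There is a deterministic $\omega_n\to0$ such that, w.h.p., for all $\theta\in N_n$, all maximizers, all $e\in\mathbb R^d$ and all $\Delta\in\mathcal C$,*

$$|J_\theta(e,\Delta)-P_0\sigma(e,\Delta)^2|\le\omega_n\{|e|^2+P_0\sigma(e,\Delta)^2\}.\tag{5.7}$$

*Moreover, for every signed measure $\Delta$,*

$$P_0\sigma(e,\Delta)^2=e^T\tilde Ie+P_0\{\sigma(e,\Delta)-e^T\tilde\ell\}^2.\tag{5.8}$$

*Proof.* By homogeneity, assume $|e|^2+P_0\sigma(e,\Delta)^2=1$. Then $\|p_{\theta_0,\Delta}\|_2\le C$. We have

$$J_\theta(e,\Delta)=\mathbb P_n\{(p'/\hat p_\theta)^2-p''/\hat p_\theta\},$$

where

$$p'=e^T\dot p_{\theta,\hat G_\theta}+p_{\theta,\Delta},\qquad p''=e^T\ddot p_{\theta,\hat G_\theta}e+2e^T\dot p_{\theta,\Delta}.$$

Both functions are bounded by $\mathsf L$, by (M3). By (5.4), replacing $\mathbb P_n$ by $P_0$ costs $\mathsf Ln^{-1/2}$. Since $\int p''\,d\nu=0$, we have $|P_0(p''/\hat p_\theta)|\le\mathsf L\epsilon_n$. Finally,

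$$\|p'/\hat p_\theta-\sigma(e,\Delta)\|_2\le\mathsf L\epsilon_n+C\|\hat G_\theta-G_0\|_*\to0.\tag{5.9}$$

This proves (5.7).

The function $s\mapsto\int\tilde\ell\,f_{\theta_0}(\cdot\mid s)\,d\nu$ is analytic. Orthogonality of $\tilde\ell$ to the nuisance scores makes it constant on the support of $G_0$. That support has an accumulation point, so the function is constant on $S$. The constant is $P_0\tilde\ell=0$. Thus

$$\int\tilde\ell\,p_{\theta_0,\Delta}\,d\nu=0\quad\text{for every }\Delta,\tag{5.10}$$

and (5.8) follows. ∎

We now prove Theorem 5.1. Fix $\varepsilon>0$.

*Verification of condition (A1).* By (5.7) and (5.3), $J_\theta(0,\Delta)\ge e^{-\mathsf L}\|\Delta\|_*^2$ on $\mathcal C$.

Two maximizers at the same $\theta$ have the same fitted values at the data, by strict concavity of the logarithm. Their difference belongs to $\mathcal C$ and has $J_\theta(0,\Delta)=0$, so it is zero. Uniqueness and weak compactness then imply that $\hat G_\theta$ is continuous in $\theta$.

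*Verification of condition (A2).* Choose a continuous vector function $h$ with $\int h\,dG_0=0$ and

$$P_0\sigma(e,e^ThG_0)^2\le e^T\tilde Ie+\varepsilon/2\qquad(|e|=1).$$

Take $\Delta_e=e^T(h-\int h\,d\hat G_\theta)\hat G_\theta$. This direction changes only the weights, is feasible with both signs, and belongs to $\mathcal C$. By Lemma 5.2, it converges to $e^ThG_0$ in $\|\cdot\|_*$, uniformly in $\theta$ and $e$. Now (5.7) gives (A2).

*Verification of condition (A3).* For unit $e$, (5.7) and (5.8) give $J_\theta(e,\Delta)\ge(1-\omega_n)e^T\tilde Ie-\omega_n$.

Theorem 3.1(b) proves (1.2). The map $s\mapsto\delta_s$ is smooth into $\mathcal B$, so the parametrization by weights and interior support points is smooth. Its derivative is injective, by Hermite interpolation. Theorem 3.1(c) therefore proves (1.3).

*Convergence of the derivative.* Put $\Delta_t=(\hat G_{\theta+te}-\hat G_\theta)/t$. By Theorem 3.1(a), it stays bounded in $\mathcal B$ as $t\to0$. By (5.7) and (5.8), w.h.p. for all $\theta$ and unit $e$,

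$$\limsup_{t\to0}P_0\{\sigma(e,\Delta_t)-e^T\tilde\ell\}^2\le2\varepsilon .$$

Taylor's formula gives $t^{-1}(\log\hat p_{\theta+te}-\log\hat p_\theta)=p'/\hat p_\theta+o(1)$ uniformly in $x$, where $p'$ is evaluated at $(e,\Delta_t)$. By (5.9), the difference quotients of $\theta\mapsto\log\hat p_\theta-\theta^T\tilde\ell$ have upper limit at most $C\sqrt\varepsilon$ in $L_2(\nu)$, at every point and in every direction. The mean value inequality proves (5.1). ∎

## 6. Standard errors for the maximum likelihood estimator

By (1.2), the second difference $-h^{-2}\{pl_n(\theta+he)-2pl_n(\theta)+pl_n(\theta-he)\}$ converges to $e^T\tilde Ie$ uniformly over all steps $h\ne0$ that keep the three points in $N_n$. The next theorem justifies inverting the Hessian directly.

**Theorem 6.1.** *Suppose that $\tilde I$ is nonsingular. In Example 1, assume (I1)–(I3). In Example 2, assume (M1)–(M3) and that $p_{\theta,G}=p_0$ implies $\theta=\theta_0$. Then w.h.p. the maximum likelihood estimator $\hat\theta_n$ is unique and the matrix $\mathbf H$ at the fitted model is positive definite. The $\theta$-block of $\mathbf H^{-1}$ converges in probability to $\tilde I^{-1}$.*

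*Proof.* By (1.2), $pl_n$ is strictly concave on $N_n$ w.h.p. The block in question is $\hat I_n(\hat\theta_n)^{-1}$. So it suffices to show that maximizers exist and lie in $N_n$ w.h.p., for an admissible $\delta_n$.

In Example 1, (4.2) and Lemma 4.3 give $\nabla pl_n(\theta_0)\to E\{Z(\rho_a+\rho_b)(a_0,b_0)\}=0$ in probability. Choose $\delta_n\to0$ with $\nabla pl_n(\theta_0)=o_P(\delta_n)$. By (1.2), the gradient points strictly inward on the sphere of radius $\delta_n/2$ w.h.p. By (4.1), $pl_n$ is concave, so its maximum lies inside that sphere.

In Example 2, a maximizer exists by compactness. The proof of Lemma 5.2 applies to it with $\mathbb P_ng\ge0$ and gives $\|\hat p-p_0\|_2\le\mathsf Ln^{-1/2}$, where $\mathsf L$ does not depend on $A$. Identifiability gives consistency of $(\hat\theta_n,\hat G)$. By (5.10),

$$\int\tilde\ell\,(\hat p-p_0)\,d\nu=\int\tilde\ell\,(p_{\hat\theta_n,\hat G}-p_{\theta_0,\hat G})\,d\nu=\{\tilde I+o_P(1)\}(\hat\theta_n-\theta_0).$$

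Hence $\hat\theta_n\in N_n$ w.h.p. when $A$ is large. ∎

Consequently, Wald intervals based on $\mathbf H^{-1}/n$ have the correct asymptotic coverage whenever $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(0,\tilde I^{-1})$. For interval censoring, limits of this form are proved under further conditions in [8, 19].

### 6.1. Functionals of the mixing distribution in Example 2

The same matrix gives the information bound for functionals of $G$. Let

$$\chi(\theta,G)=v^T\theta+\int a\,dG,$$

where $v\in\mathbb R^d$ and $a$ is real analytic on a neighbourhood of $S$. The semi-parametric variance bound for $\chi$ is

$$V=\sup_{e,h}\frac{(v^Te+\int ah\,dG_0)^2}{P_0\sigma(e,hG_0)^2}\in[0,\infty].$$

Here $h$ ranges over continuous functions with $\int h\,dG_0=0$, and $0/0=0$. Let $\hat V_n=\dot\chi^T\mathbf H^{-1}\dot\chi$, where $\dot\chi$ is the gradient of $\chi$ in $(\theta,\gamma)$ at the maximum likelihood estimator.

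**Theorem 6.2.** *Under the assumptions of Theorem 6.1 for Example 2, $\hat V_n\to V$ in probability, whether $V$ is finite or infinite.*

*Proof.* We have $\hat V_n=\sup_{e,g}\dot\chi[e,g]^2/\mathbf H(e,g)$. Fix $(e,h)$ and use the weight direction $(h-\int h\,d\hat G)\hat G$. By (5.7) and weak convergence, the numerator and denominator converge to those in the definition of $V$. So $\hat V_n$ exceeds any fixed number below $V$ w.h.p.

Suppose that $V<\infty$. By the Riesz representation theorem, there is $b\in L_2(P_0)$ with $P_0b^2=V$ and

$$v^Te+\int ah\,dG_0=P_0\{b\,\sigma(e,hG_0)\}.$$

The analytic function $a(s)-\int b\,f_{\theta_0}(\cdot\mid s)\,d\nu$ is then constant on the support of $G_0$, and hence on $S$. Therefore $v^Te+\int a\,d\Delta=P_0\{b\,\sigma(e,\Delta)\}$ for every $\Delta$ of total mass zero. Differentiating along the parametrization and applying the Cauchy–Schwarz inequality gives

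$$\dot\chi[e,g]^2\le V\,P_0\sigma(e,\eta'(0)g)^2 .$$

Relations (5.7) and (5.8) extend to the closure of $\mathcal C$. Since $\tilde I$ is nonsingular, (5.8) gives $|e|^2\le CP_0\sigma^2$. By (3.3) and (5.7),

$$\mathbf H(e,g)\ge(1-C\omega_n)P_0\sigma(e,\eta'(0)g)^2.$$

Thus $\hat V_n\le V/(1-C\omega_n)$ w.h.p. ∎

## 7. Discussion

In both examples the fitted model is a Lipschitz function of $\theta$, and so it is differentiable almost everywhere. Equations (4.3) and (5.1) identify the limit of its derivative. The approach by direct differentiation proposed in [7] therefore extends to these boundary maximizers. The contraction condition is replaced by a bound on the second derivative over sparse directions.

Several cases remain open. Lemma 5.3 counts zeros in one complex variable and does not cover vector-valued mixing variables. Infinite support of $G_0$ is used in (5.10), and boundedness of the kernel is used throughout Section 5. In Example 1, the clipping argument relies on the form (4.1), which is lost when the covariates depend on time.

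## Appendix A. The information form in Example 1

**Lemma A.1.** *Assume (I1)–(I3).*

*(i) $\mathcal E_e$ has a $\mu$-almost everywhere unique measurable minimizer $e^Th^*$, and $|h^*|\le B$.*

*(ii) Each coordinate of $h^*$ is a limit of bounded Lipschitz functions in the norm $\mathcal E_0^{1/2}$. In particular, $\min_h\mathcal E_e(h)=e^T\tilde Ie$.*

*(iii) As $M\to\infty$, $\inf_{|h|\le B}\mathcal E_e^M(h)$ increases to $e^T\tilde Ie$, uniformly over unit $e$.*

*Proof.* (i) By (4.1) and (4.2),

$$\mathcal E_0(h)=\int\{h(t)-h(s)\}^2\,d\Gamma(s,t)+\int h^2\,d\lambda .$$

Here $\lambda$ is finite and equivalent to $\mu$, $\Gamma\ll\mu_2$, and $\int(t-s)^2d\Gamma\le1$. On bounded sets, $d\Gamma/d\mu_2$ lies between two positive multiples of $(t-s)^{-1}$.

By Fatou's lemma, the functions with $\mathcal E_0(h)<\infty$ form a Hilbert space. Since $\mathcal E_e(0)<\infty$, the minimizer exists, is unique, and is linear in $e$. For unit $e$, clipping to $[-B,B]$ does not increase $\mathcal E_e$, which gives the bound.

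(ii) Let $h$ be bounded with $\mathcal E_0(h)<\infty$.

Under (I3)(a), multiply $h$ by 1-Lipschitz cutoffs of compact support that increase to one. The squared increments of the error are dominated by

$$2\{h(t)-h(s)\}^2+2\|h\|_\infty^2(t-s)^2.$$

So we may assume that $h$ has compact support. Choose uniformly bounded Lipschitz functions, supported in a fixed compact set, that converge to $h$ $\mu$-almost everywhere. The measure $\Gamma$ is finite on pairs with a coordinate in that set. Dominated convergence applies.

Under (I3)(b), extend $h$ from $[\tau_0,\tau_1]$ to a periodic function by reflection. Folding back does not increase distances, so

$$\int_{\text{period}}\int_0^{r_0}\{h(t+r)-h(t)\}^2\,\frac{dr}r\,dt<\infty .$$

By Parseval's identity, this integral is a weighted sum of squared Fourier coefficients. The Fejér means therefore converge to $h$ in the corresponding seminorm, which controls the part of $\Gamma$ with $t-s<r_0$. They also converge boundedly and almost everywhere, which handles $\lambda$ and the remaining finite part of $\Gamma$.

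(iii) Take near-minimizers $h_M$ and a weak subsequential limit $h$ in $L_2(\mu)$. For fixed $M_0$, the form $\mathcal E_e^{M_0}$ is convex and continuous on $L_2(\mu)$. Hence $\mathcal E_e^{M_0}(h)\le\lim_M\mathcal E_e^M(h_M)$. Letting $M_0\to\infty$ shows that this limit is at least $\mathcal E_e(h)\ge e^T\tilde Ie$. The reverse inequality follows from (i) and (ii). The infima are continuous in $e$, so Dini's theorem gives uniformity. ∎

## Appendix B. Verification of (M1)–(M3) in Example 2

We use a standard consequence of Markov's polynomial inequality. Write $\|P\|_W=\sup_W|P|$.

**Lemma B.1.** *Let $\lambda$ be a thick measure with support $W$. Let $P$ be a vector-valued holomorphic function on a fixed complex neighbourhood of $W$, bounded there by $e^N\|P\|_W$, where $N\ge1$. Then, at real points within distance $cN^{-2}$ of $W$,*

$$|P|+|\nabla P|\le CN^C\|P\|_{L_2(\lambda)}.$$

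*Proof.* For small $r$, let $W_r$ be the closed $r$-neighbourhood of $W$. It is convex and contains a fixed ball. Consider a segment from any point of $W_r$ to a point of this ball. On that segment, the Chebyshev expansion of degree $CN$ approximates $P$ and its derivative to within $\|P\|_W$. Markov's inequality then gives

$$\|\nabla P\|_{W_r}\le CN^2\|P\|_{W_r}.$$

For $r=cN^{-2}$ with small $c$, the mean value theorem yields $\|P\|_{W_r}\le2\|P\|_W$. Also $|P|\ge\frac12\|P\|_W$ on a ball of radius $cN^{-2}$ about a maximum point in $W$. Thickness completes the proof. ∎

*Random-intercept logistic regression.* Let $\nu$ be the product of the uniform law on $\{0,1\}^m$ and the covariate law. Then $p_{\theta,\Delta}=2^mP_y(w)$, where $w_j=\theta^TZ_j$ and

$$P_y(w)=\int\prod_{j=1}^m\frac{(se^{w_j})^{y_j}(1-s)^{1-y_j}}{1-s+se^{w_j}}\,d\Delta(s).$$

The denominators stay away from zero on a complex neighbourhood of the range of $(s,w)$. Also $G_0$ gives positive mass to $(0,1)$. So (M1) holds.

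With $v=e^{w_1}-1$, we have

$$\sum_ye^{-y_1w_1}P_y(w)=\int\frac{d\Delta(s)}{1+sv}=:R(v).$$

As $w$ ranges over $W$, $v$ ranges over a nondegenerate compact interval in $(-1,\infty)$. If $p_{\theta_0,\Delta}=0$, then $R$ vanishes identically, and so do all moments of $\Delta$. This proves the identifiability in (M2).

Let $\Delta\in\mathcal M_k$ have atoms $s_i$, and put $P=(P_y)_y$. Then $R(v)\prod_i(1+s_iv)$ is a polynomial of degree less than $k$. It is bounded by $C^k\|P\|_W$ on that interval, and hence, with a larger $C$, on the disc $|v|\le\frac12$. On this disc the product has modulus at least $2^{-k}$. Cauchy's estimate gives

$$\max_{j<k}\Big|\int s^j\,d\Delta\Big|\le C^k\|P\|_W .$$

By (5.2), whose proof does not use (M3), Lemma B.1 applies with $N=Ck$. Since the covariates are bounded, both inequalities in (M3) follow.

*The Heckman–Singer model.* Let $\delta$ be the failure indicator, and let $w_\theta$ be $\Lambda_\theta$ at the observed time. Let $\nu$ be the law of the data when $\theta=\theta_0$ and $s=1$. Then

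$$p_{\theta,\Delta}=(\lambda_\theta/\lambda_{\theta_0})^\delta e^{w_{\theta_0}}\int s^\delta e^{-sw_\theta}\,d\Delta(s),$$

and (M1) follows.

Put $P(w)=\int se^{-sw}d\Delta(s)$ and $W=[0,\bar w]$. Under $\nu$, the uncensored values of $w_{\theta_0}$ have subdensity $e^{-w}\Pr\{\Lambda_{\theta_0}(T_c,Z)>w\}$. This defines a thick measure $\lambda$ on $W$, and

$$\|P\|_{L_2(\lambda)}\le\|p_{\theta_0,\Delta}\|_2,\qquad |\Delta(S)|=\Big|\int p_{\theta_0,\Delta}\,d\nu\Big|\le\|p_{\theta_0,\Delta}\|_2 .\tag{B.1}$$

Uniqueness of Laplace transforms now gives the identifiability in (M2).

For $\Delta\in\mathcal M_k$, put $M=\max_{j<k}|\int s^{j+1}d\Delta|$. Applying (5.2) to the measure $s\Delta$ gives $|P(w)|\le C^ke^{C|w|}M$ for all complex $w$. The Taylor polynomial of $P$ of degree $l$ therefore approximates $P$ on $W$ to within $C^kM(C/l)^l$.

The coefficients of a polynomial of degree $l$ are at most $C^l$ times its supremum on $W$. Hence, for $l\ge k$,

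$$M\le k!\,C^l\{\|P\|_W+C^kM(C/l)^l\}.$$

If $l$ is a sufficiently large multiple of $k$, the term involving $M$ on the right is at most $M/2$. So $M\le e^{Ck^2}\|P\|_W$, and Lemma B.1 applies with $N=Ck^2$.

Together with (B.1), this gives the first inequality in (M3), and the second for uncensored observations. For censored observations, use

$$\int e^{-sw}\,d\Delta(s)=\Delta(S)-\int_0^wP(u)\,du .$$

This completes the verification.
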